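\documentclass[12pt,a4paper]{scrartcl}
\usepackage[T1]{fontenc}
\usepackage{lmodern,amsmath,amssymb,amsthm}
\newtheorem{definition}{Definition}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\theoremstyle{remark}
\newtheorem{example}{Example}
\newtheorem{remark}{Remark}
\newcommand{\tr}{\mathbin{\vartriangleright}}
\newcommand{\tre}{\mathbin{\vartriangleright_\exists}}
\newcommand{\tra}{\mathbin{\vartriangleright_\forall}}
\newcommand{\su}{\mathbin{\rightsquigarrow}}
\newcommand{\eps}{\varepsilon}
\newcommand{\E}{\mathbb{E}}
\newcommand{\one}{\mathbf{1}}

\title{Finding robust deliberated judgments from boundedly many sampled arguments}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
An individual's deliberated judgment depends on all the relevant arguments, of which an analyst only ever knows a few. Cailloux and Meinard bridge this gap by assuming that the known arguments cover the others. We prove that an approximate form of covering always holds. For any finite topic, any irreflexive trump relation and any probability distribution on a countable set of arguments, a bounded number of arguments settle all but a fraction $\eps$ of the rest. For a fixed topic the bound is $2^{O(\eps^{-2}\log(1/\eps))}$, and $2^{O(\eps^{-1}\log(1/\eps))}$ in the absence of cycles. We deduce that an analyst who draws arguments independently from the distribution can find, with high probability and a number of questions of the same order, every deliberated judgment that survives the loss of a fraction $\eps$ of the arguments and any resolution of the individual's hesitations. We then show that $2^{\Omega(1/\eps)}$ questions about such arguments can be necessary. Lastly, for stable acyclic relations, we study an analyst who merely reports what stands after about $m$ random arguments. The robustness she needs in the worst case is $(1+o(1))/\log^* m$, so that her cost is a tower of exponentials.
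\end{abstract}

\section{Introduction}

Cailloux and Meinard (2020) proposed to base decision aid on the \emph{deliberated judgment} of the decision-maker: the propositions he would retain, by his own standards, after weighing every relevant argument. They also identified the main obstacle to this program. The relevant arguments are innumerable, and any argument that has not been examined might overturn the conclusion. How can a finite conversation teach us anything about such a judgment?

Their answer is conditional. If the analyst holds a set of arguments that \emph{covers} all the others, and if this set meets four further conditions, then a model that passes an observable test is correct. Nothing guarantees that a covering set of manageable size exists, or tells the analyst how to find one and how to recognize it. The difficulty is not an artifact of their formalism. In formal argumentation theory, deciding grounded acceptance in a computable infinite framework is $\Pi^1_1$-complete (Andrews and San Mauro, 2025).

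In this article we turn covering from a hypothesis into a theorem. We suppose that the topic is finite and that arguments reach the analyst as independent draws from an unknown distribution. We allow her to leave a fraction $\eps$ of them unanswered. A number of arguments depending only on $\eps$ and on the size of the topic then always suffices (Theorem~\ref{thm:exist}). Arguments may have infinitely many counter-arguments, and may form infinite chains and cycles. Suitable arguments can be found and certified by questioning the individual, however his perspective changes meanwhile. With high probability, the result is his deliberated judgment whenever that judgment is robust to losing a fraction $\eps$ of the arguments and to his hesitations (Theorem~\ref{thm:find}).

We also determine what this costs. Without cycles, the number of questions is exponential in $1/\eps$, up to a logarithmic factor in the exponent (Theorems~\ref{thm:find} and~\ref{thm:lower}). To reach this bound the analyst must choose among the arguments she hears. If she gives effect to all of them, then even with a stable acyclic trump relation her worst-case cost is a tower of exponentials of height $(1+o(1))/\eps$ (Theorem~\ref{thm:neutral}).

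Section~\ref{sec:core} recalls the framework and adds the notions of margin and case. Section~\ref{sec:results} states the four theorems. Section~\ref{sec:discussion} discusses their assumptions and their place in the literature. The proofs are in Appendix~\ref{sec:proofs}.

\section{Concepts and notations}
\label{sec:core}

We first recall what we need from Cailloux and Meinard (2020). We then say what it means for a judgment to be robust, and describe the object that will replace a covering set.

\subsection{Decision situations}

An individual $i$ considers a finite nonempty set $T$ of propositions, the \emph{topic}, and a countable set $S^*$ of arguments, such as all texts in some language. We write $s\su t$ when $i$ takes $s$ to support $t$. Whether one argument trumps another in his eyes may depend on his perspective. We write $s\tre s'$ if $s$ trumps $s'$ in some perspective, and $s\tra s'$ if it does in all. No argument trumps itself. The analyst can ask $i$ about support, and about any pair of arguments. He answers from his current perspective, which she does not control. For a relation $\tr$ and a set $X$, we denote by ${\tr}(X)$ the image of $X$. The set $X$ is \emph{conflict-free} if $X\cap{\tr}(X)=\emptyset$.

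An argument is \emph{decisive} if nothing trumps it in any perspective. The \emph{deliberated judgment} $T_i$ consists of the propositions that have a decisive supporter. The situation is \emph{clear-cut} if, for every supporter $s$ of a proposition outside $T_i$, some decisive $d$ satisfies $d\tra s$.

A \emph{model} $\eta$ is a pair of relations $(\su_\eta,\tr_\eta)$, and it claims that the judgment is $T_\eta={\su_\eta}(S^*)$. Say that $\eta$ \emph{rebuts} $s$ if $w\tr_\eta s$ and $w\tre s$ for some $w$. For $B\subseteq S^*$, the model is \emph{$B$-operationally valid} if two conditions hold. First, whenever $a\su_\eta t$, we have $a\su t$ and $\eta$ rebuts every $s\in B$ with $s\tra a$. Second, $\eta$ rebuts every $s\in B$ that supports a proposition outside $T_\eta$.

A situation is \emph{closed under reinstatement} if, whenever $s_3\tra s_2\tre s_1$ with $s_3$ decisive, some argument supports and trumps all that $s_1$ does, and is trumped only by trumpers of $s_1$ other than $s_2$. We call a situation \emph{standard} if it is finite, closed under reinstatement, and ${\tre}={\tra}$ is acyclic. Standard situations meet all the hypotheses of Cailloux and Meinard's Theorem~1. We use them only for our negative results.

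\subsection{Sources, verdicts and margins}

A \emph{source} is a probability distribution $\mu$ on $S^*$. It describes where arguments come from: a literature, a population of stakeholders, a text generator. We write $S_\mu$ for its support, call a subset $B$ of $S_\mu$ a \emph{body} of arguments, and call $\mu(B)$ its \emph{weight}.\footnote{Chooi et al.\ (2026) use a distribution over an infinite set of statements in a similar spirit, for a problem of social choice.}

A \emph{reading} is a relation $\tr$ with ${\tra}\subseteq{\tr}\subseteq{\tre}$. It resolves each of $i$'s hesitations one way or the other.\footnote{Readings correspond to the completions of an incomplete argumentation framework (Niskanen et al., 2020).}

\begin{definition}[Verdict]
Given $B\subseteq S^*$ and a relation $\tr$, the arguments that \emph{stand} in $B$ form the least fixed point of
\[
\Gamma(X)=\{s\in B: \text{every } s'\in B \text{ with } s'\tr s \text{ lies in } {\tr}(X)\},\qquad X\subseteq B.
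\]
The \emph{verdict} $J(B,\tr)$ is the set of propositions that they support.
\end{definition}

The standing arguments are Dung's (1995) grounded extension. If $B$ is finite and $\tr$ is acyclic, they form the unique conflict-free subset of $B$ that trumps all the other members of $B$.

In a clear-cut situation, $J(S^*,\tr)=T_i$ for every reading, because decisive arguments stand and the arguments they trump do not. The verdict thus extends deliberated judgment to partial bodies of arguments. Such a body may contain a claim, an objection and a reply, but lack the composite argument that joins them.

\begin{definition}[Margin]
The \emph{margin} of $T_i$ is the infimum of $1-\mu(B)$ over all bodies $B$ and readings $\tr$ such that $J(B,\tr)\neq T_i$. It is $1$ if there are none.
\end{definition}

\begin{example}[Street closure]
\label{ex:street}
A mayor wonders whether to close a street to cars ($t$). The source produces three families of arguments, each of weight $1/3$ and each in many wordings. Those of the first family support $t$ by appealing to air quality. They are trumped by those of the second, which object that traffic will only move elsewhere. These are trumped in turn by those of the third, which report traffic counts from other towns and which nothing trumps. A composite argument anticipates the objection and is decisive, but the source never produces it. Then $T_i=\{t\}$. A body yields another verdict only if it lacks all of the first family or all of the third. The margin is therefore $1/3$, although each single argument may be extremely unlikely.
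\end{example}

\subsection{Cases}

\begin{definition}[Case]
Fix a relation $\tr$. Let $W$ be a finite body and $A$ a linearly ordered subset of $W$. The pair $(A,W)$ \emph{settles} an argument $s$ if:
\begin{itemize}
\item[(S1)] whenever $s$ trumps some $a\in A$, a member of $A$ earlier than $a$ trumps $s$;
\item[(S2)] if $s$ trumps a member of $W$, or supports a proposition outside ${\su}(A)$, then a member of $W$ trumps $s$.
\end{itemize}
The pair is a \emph{case} if it settles every member of $W$. Its \emph{size} is $|W|$, its \emph{conclusion} is ${\su}(A)$, and its \emph{gap} is the weight of the arguments that it does not settle.
\end{definition}

The members of $A$ establish the conclusion without circularity. The other members of $W$ keep rival arguments from standing, which matters when there are cycles.\footnote{Both requirements have known exact counterparts. (S1) corresponds to strong admissibility (Baroni and Giacomin, 2007), and (S2) to the self-defending sets through which Andrews and San Mauro (2025) analyze the grounded extension. Lemma~\ref{lem:case} adapts these known facts. Our contribution is the bound on the size once a gap is allowed.} A case is an equilibrium in a strong sense: adding to $W$ any number of settled arguments, even infinitely many, leaves the verdict equal to the conclusion (Lemma~\ref{lem:case}).

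\begin{example}[Street closure (cont.)]
\label{ex:halves}
In Example~\ref{ex:street}, one reply followed by one supporter is a case with gap $0$. Now suppose that the third family consists of $2n$ equally likely replies, and that for each set of $n$ replies there is an objection trumped by exactly those replies. The margin is still $1/6$, but a case with gap $0$ needs more than $n$ replies. No bound on the size is therefore possible unless some gap is tolerated.
\end{example}

\section{Empirical validation without a covering assumption}
\label{sec:results}

We now show that small cases always exist, that the analyst can find them, and that she cannot do much better. Constants in $O(\cdot)$ are absolute unless otherwise stated.

\subsection{Existence of a small case}

The natural way to build a case is to add replies to the objections left open. But the replies invite new objections, these may call for still more replies, and the arguments added may trump those chosen earlier. The following theorem says that this escalation can always be stopped.

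\begin{theorem}
\label{thm:exist}
Let $\tr$ be any irreflexive relation on $S^*$, let $\mu$ be any source, and let $0<\eps\le 1/2$. There is a case with gap at most $\eps$ and size at most
\[
|T|^5\,2^{O(\eps^{-2}\log(1/\eps))}.
\]
If $\tr$ is acyclic, there is one with $W=A$ and size at most $|T|\,2^{O(\eps^{-1}\log(1/\eps))}$.
\end{theorem}

\begin{remark}
Suppose that $\tre$ is acyclic, and apply the second statement to it. Then $A$ is conflict-free, and each settled argument either is trumped by $A$, or trumps nothing in $A$ and supports nothing new. So $A$ is covering in the exact sense of Cailloux and Meinard, once attention is restricted to a body of weight at least $1-\eps$.
\end{remark}

\subsection{Finding a case by questioning}

Fix $\eps,\delta\in(0,1/2]$. The analyst draws arguments independently from the source, which she need not know. She asks $i$ what each new argument supports, and asks once about each new pair of arguments. His answers define the \emph{recorded} relation on the arguments drawn. After $N$ draws, hence at most $N^2+N|T|$ questions, she stops if these arguments contain a case $(A,W)$ for the recorded relation that leaves at most $\eps N/2$ draws unsettled and satisfies
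\begin{equation}
\label{eq:stop}
(|W|+3)\ln(N+1)+\ln(1/\delta)\le \eps N/24 .
\end{equation}
She then returns the model $\eta$ in which $\su_\eta$ is the restriction of $\su$ to $A$, and ${\tr_\eta}=W\times S^*$.

\begin{theorem}
\label{thm:find}
In every decision situation, for every source, and however $i$'s perspective changes during the questioning:
\begin{itemize}
\item[i)] the procedure stops within $(|T|^6+\ln(1/\delta))\,2^{O(\eps^{-2}\log(1/\eps))}$ draws, and within $(|T|^2+\ln(1/\delta))\,2^{O(\eps^{-1}\log(1/\eps))}$ draws if the recorded relation remains acyclic;
\item[ii)] with probability at least $1-\delta$, there are a body $B$ of weight at least $1-\eps$ and a reading $\tr$ such that $\eta$ is $B$-operationally valid and $T_\eta=J(B,\tr)$;
\item[iii)] if the margin exceeds $\eps$, then $T_\eta=T_i$ with probability at least $1-\delta$.
\end{itemize}
\end{theorem}

None of Cailloux and Meinard's five conditions is assumed. Parts i) and ii) do not even require the situation to be clear-cut. The stopping rule uses only observed answers, and it stops early when a small case is available.

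\subsection{An exponential cost is unavoidable}

One might hope for a bound polynomial in $1/\eps$, at least for an individual who never hesitates and never reasons in circles. There is none.

\begin{theorem}
\label{thm:lower}
Let $0<\eps\le1/30$. There is a finite family of standard situations, with one proposition, a common source $\mu$ and margins greater than $\eps$, such that:
\begin{itemize}
\item[i)] every procedure that asks only about arguments in $S_\mu$, and finds $T_i$ with probability at least $2/3$ in each of them, asks at least $2^{1/(10\eps)}/24$ questions in the worst case;
\item[ii)] in one of them, every case with gap at most $\eps/2$ has size at least $2^{1/(10\eps)}/160$.
\end{itemize}
\end{theorem}

The procedure in i) may know $\mu$ and choose its questions adaptively. For acyclic relations, Theorems~\ref{thm:exist} and~\ref{thm:find} are thus optimal up to a factor $O(\log(1/\eps))$ in the exponent.

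\subsection{The neutral analyst}

Cailloux and Meinard point out that argumentation theory leaves open whether the analyst should remain a neutral observer or take a more active part. Our analyst is active in one respect: she searches for a case, and so sets some arguments aside. A neutral analyst would simply report the verdict of everything she has heard.

Let arguments be drawn from the source at the times of a Poisson process of rate one. Let $H_m$ be the body heard by time $m$, after about $m$ draws.\footnote{Each $s$ belongs to $H_m$ independently, with probability $1-e^{-m\mu(s)}$. This is a probabilistic argumentation framework in the sense of Li, Oren and Norman (2011).} Write $\log^*m$ for the number of times that $\ln$ must be applied to $m$ to reach a value at most $1$.

\begin{theorem}
\label{thm:neutral}
In the following statements, $o(1)$ denotes quantities that depend only on $m$ and $|T|$ and tend to $0$ as $m\to\infty$.
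\begin{itemize}
\item[i)] Suppose that ${\tre}={\tra}$ is an acyclic relation $\tr$. For every source, with probability $1-o(1)$, $J(H_m,\tr)$ is the conclusion of a case with gap at most $(1+o(1))/\log^*m$. It then equals $T_i$ if the margin exceeds this bound.
\item[ii)] For each large $m$ there are a standard situation with one proposition and a source, with margin at least $(1-o(1))/\log^*m$, for which $J(H_m,\tr)\ne T_i$ with probability $1-o(1)$.
\end{itemize}
\end{theorem}

Mere exposure to arguments therefore leads to the deliberated judgment, uniformly over all stable acyclic situations with margin at least $\eps$. But the time after which it becomes reliable is a tower of exponentials of height $(1+o(1))/\eps$. The active analyst uses the same source and the same kind of questions, and needs a single exponential.

\section{Significance for deliberated judgment and for argumentation theory}
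\label{sec:discussion}

\subsection{The meaning of the remaining assumptions}

Two assumptions remain. The first is access to a source. All our guarantees are relative to it, so its choice is a normative matter: a source that silences some stakeholders makes their arguments count for little. This choice is at least explicit, and it can be discussed before the analysis begins. The source only determines which arguments come up. What they are worth is still decided by $i$.

The second is the margin, which is needed only to identify the conclusion with $T_i$. It cannot be observed, but some assumption of this kind is necessary. If a body $B$ of weight $1-\eps$ has a different verdict, then $N$ draws all fall in $B$ with probability at least $1-N\eps$, and the analyst sees nothing of what lies outside. Positive margin also follows from the original hypotheses in the case of practical interest, where the clear and covering set $S_\gamma$ is finite and the source can produce its members. Indeed, by Cailloux and Meinard's Theorem~3, the decisive members of $S_\gamma$ support all of $T_i$ and trump, in every perspective, all supporters of other propositions. Every body containing $S_\gamma$ therefore has verdict $T_i$, and the margin is at least $\min_{s\in S_\gamma}\mu(s)$. Example~\ref{ex:street} shows that it can be far larger than the probability of any argument.

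\subsection{The results in perspective}

Theorem~\ref{thm:exist} applies to every countable argumentation framework without self-attacks. It says that, after deleting a fraction $\eps$ of the arguments, the grounded verdict has a certificate of bounded size. This may recall removal lemmas and property testing in dense graphs (Goldreich, Goldwasser and Ron, 1998; Alon et al., 2000), a theory that now covers directed graphs quantitatively (Carenini, Seth and Yoshida, 2026). That theory measures distance by the fraction of \emph{pairs} modified. This is uninformative here, since modifying the pairs that involve a single argument can make it decisive. We never modify what $i$ thinks of a pair.

The proofs use several known ideas. Selecting a vertex when it dominates many new ones comes from the container method of Kleitman and Winston (1982). Restoring independence by discarding earlier choices recalls the construction of quasi-kernels by Chv\'atal and Lov\'asz (1974). Choosing by pigeonhole a scale at which little happens is familiar from regularity arguments (Alon et al., 2000). The passage from the sample to the source is a compression argument (Floyd and Warmuth, 1995). The main new step, to our knowledge, is to run the selection at many scales at once, letting an argument selected at a coarse scale displace its trumpers at much finer ones.

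Two gaps remain: the logarithmic factor in the exponent for acyclic relations, and the question whether cycles really raise the exponent from $\eps^{-1}$ to $\eps^{-2}$. Our worst-case bounds are also far too large for direct use. Whether real decision situations admit small cases is an empirical question, which the stopping rule \eqref{eq:stop} makes it possible to test.

\section*{References}
{\small
\setlength{\parindent}{0pt}\setlength{\parskip}{3pt}

Alon, N., Fischer, E., Krivelevich, M. and Szegedy, M. (2000). Efficient testing of large graphs. \emph{Combinatorica} 20, 451--476.

Andrews, U. and San Mauro, L. (2025). On the complexity of the grounded semantics for infinite argumentation frameworks. arXiv:2511.22376.

Baroni, P. and Giacomin, M. (2007). On principle-based evaluation of extension-based argumentation semantics. \emph{Artificial Intelligence} 171, 675--700.

Cailloux, O. and Meinard, Y. (2020). A formal framework for deliberated judgment. \emph{Theory and Decision} 88. doi:10.1007/s11238-019-09722-7.

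Carenini, G., Seth, C. and Yoshida, Y. (2026). A quantitative container characterization of one-sided testability. arXiv:2608.01523.

Chooi, J., G\"olz, P., Procaccia, A. D., Schiffer, B. and Zhang, S. (2026). Finding common ground in a sea of alternatives. arXiv:2603.16751.

Chv\'atal, V. and Lov\'asz, L. (1974). Every directed graph has a semi-kernel. In \emph{Hypergraph Seminar}, Lecture Notes in Mathematics 411, 175.

Dung, P. M. (1995). On the acceptability of arguments and its fundamental role in nonmonotonic reasoning, logic programming and $n$-person games. \emph{Artificial Intelligence} 77, 321--357.

Floyd, S. and Warmuth, M. (1995). Sample compression, learnability, and the Vapnik--Chervonenkis dimension. \emph{Machine Learning} 21, 269--304.

Goldreich, O., Goldwasser, S. and Ron, D. (1998). Property testing and its connection to learning and approximation. \emph{Journal of the ACM} 45, 653--750.

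Kleitman, D. J. and Winston, K. J. (1982). On the number of graphs without 4-cycles. \emph{Discrete Mathematics} 41, 167--172.

Li, H., Oren, N. and Norman, T. J. (2011). Probabilistic argumentation frameworks. In \emph{Theory and Applications of Formal Argumentation}, 1--16.

Niskanen, A., Neugebauer, D., J\"arvisalo, M. and Rothe, J. (2020). Deciding acceptance in incomplete argumentation frameworks. In \emph{Proceedings of AAAI-20}.
\par}

\appendix
\section{Proofs, and auxiliary results}
\label{sec:proofs}

Our main goal is Theorem~\ref{thm:exist}. We first check that a case determines the verdict. We then prove a selection lemma for relations that are nearly acyclic, and apply it repeatedly to handle arbitrary relations. Theorem~\ref{thm:find} follows. Both lower bounds come from one family of layered situations. We end with the upper bound for the neutral analyst.

\subsection{Cases and verdicts}

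\begin{lemma}[A case determines the verdict]
\label{lem:case}
If $(A,W)$ is a case for $\tr$ and $B\supseteq W$ consists of settled arguments, then $J(B,\tr)={\su}(A)$.
\end{lemma}
\begin{proof}
By (S1) and induction along $A$, every member of $A$ stands. Conversely, put $H=B\setminus{\tr}(W)$. Suppose that $s\in\Gamma(H)$ and $w\tr s$ for some $w\in W$. Then some $h\in H$ trumps $w$, so $h\in{\tr}(W)$ by (S2), a contradiction. Hence $\Gamma(H)\subseteq H$. As $\Gamma$ is monotone, its least fixed point lies in $H$. By (S2), ${\su}(H)\subseteq{\su}(A)$.
\end{proof}

\subsection{Existence of small cases}

Throughout this subsection, $\tr$ is irreflexive, $L\ge8$ is an integer and $C\ge216L^7$.

\begin{lemma}[Selection]
\label{lem:select}
Let $0<\beta\le1/|T|$ and $\gamma=\beta C^{-2L}$. Let $V$ be a finite linearly ordered body and $P$ an initial segment of $V$. Assume that $\mu\{s\in V: s>v,\ s\tr v\}\le\gamma$ for every $v\in P$. Then there are $A\subseteq P$ and $Z\subseteq V$ such that:
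\begin{itemize}
\item[(a)] $A$ is conflict-free, $|A|\le1/\gamma$, and $\mu(Z)\le\mu(P)/L+1/L^2$;
\item[(b)] if $s\in V\setminus Z$ trumps $a\in A$, then some $a'\in A$ with $a'<a$ trumps $s$;
\item[(c)] if $s\in P\setminus(Z\cup{\tr}(A))$, then ${\su}(s)\subseteq{\su}(A)$, and the members of $V\setminus(P\cup{\tr}(A))$ that $s$ trumps have weight at most $\beta$.
\end{itemize}
\end{lemma}

\begin{proof}
The strategy is to select arguments at $2L$ levels. Level $0$ holds a few arguments of great effect, and higher levels hold more arguments of smaller effect. We arrange that nearly all trumpers of level $j$ are trumped by levels up to $j+2$. We then keep the levels up to a point where two more levels add little.

\emph{The construction.} All sets are taken inside $V$. Put $\theta_j=\beta C^{-j}$. We go through $P$ in increasing order. Each $v$ receives a level $\ell(v)\in\{0,\dots,2L-1,\infty\}$, is selected or not, and receives a cost $\nu(v)$. The cost of a set is the sum of the costs of its members. On reaching $v$, define for $j\ge0$
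\begin{align*}
D_j(v)&=\{s: a\tr s \text{ and } a<s \text{ for some selected } a<v \text{ with } \ell(a)\le j\},\\
\Delta_j(v)&=\{s>v: v\tr s\}\setminus D_j(v),\\
\Lambda_j(v)&=\{u<v: u\tr v \text{ and } \ell(u)>j\}.
\end{align*}
Let $D_j$ be defined like $D_j(v)$, using all the arguments selected by the end. These sets increase with $j$ and with $v$, and $v\in D_j$ if and only if $v\in D_j(v)$. The rules are as follows.
\begin{itemize}
\item If $v$ supports a proposition that no earlier selected argument of level $0$ supports, then $\ell(v)=0$. Otherwise $\ell(v)$ is the least $j\le2L-1$ with $\mu(\Delta_j(v))\ge\theta_j$, or $\infty$ if there is none.
\item The argument $v$ is \emph{exposed} if, for some $1\le j\le 2L-1$, we have $v\notin D_j$ and $\nu(\Lambda_j(v))>18L^4\theta_j$. It is \emph{barred} if it is exposed or trumps an earlier selected argument.
\item It is \emph{selected} if it is not barred, $\ell(v)<\infty$ and $v\notin D_{\ell(v)+1}$.
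\item Its cost is $\nu(v)=\mu(v)+\mu(\Delta_{\ell(v)}(v))$ if it is selected, and $\nu(v)=\mu(v)$ otherwise.
\end{itemize}

For each $j$, the sets $\Delta_j(a)$, for selected $a$ of level $j$, are pairwise disjoint. Hence $\nu(P)\le1+2L\le3L$. Since also $|T|\le1/\theta_0$, at most $2/\theta_j$ arguments are selected at level $j$. At most $4/\theta_{2L-1}=4/(C\gamma)\le 1/\gamma$ are selected in all.

\emph{The exceptional arguments.} Let $Z_1$ consist of the members of $V$ that trump an earlier selected argument. By hypothesis, $\mu(Z_1)\le4/C\le1/(3L^2)$.

Let $Z_2$ consist of the exposed arguments. If $v\in P\setminus D_j$ and $u\in\Lambda_j(v)$, then $v\in\Delta_j(u)$. Therefore, for $1\le j\le2L-1$,
\[
\sum_{v\in P\setminus D_j}\mu(v)\,\nu(\Lambda_j(v))\le\sum_{u\in P:\ \ell(u)>j}\nu(u)\,\mu(\Delta_j(u))\le3L\theta_j .
\]
Markov's inequality and a sum over $j$ give $\mu(Z_2)\le 2L\cdot 3L/(18L^4)=1/(3L^2)$.

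Let $X$ be the union of the sets $\Lambda_{\ell(a)+1}(a)$ over selected $a$ with $\ell(a)\le2L-2$. Such an $a$ is not exposed and lies outside $D_{\ell(a)+1}$, so
\[
\nu(X)\le\sum_{j=0}^{2L-2}\frac2{\theta_j}\,18L^4\theta_{j+1}\le\frac{72L^5}{C}\le\frac1{3L^2}.
\]
Let $Z_3$ be the union of $X$ and of the sets $\Delta_{\ell(u)}(u)$ for selected $u\in X$. Then $\mu(Z_3)\le\nu(X)$.

Finally, the $L$ sets $P\cap(D_{j+2}\setminus D_j)$, for $j=0,2,\dots,2L-2$, are disjoint. Choose $j^*$ among these values so that the corresponding set $Z_4$ has weight at most $\mu(P)/L$.

Put $Z=Z_1\cup Z_2\cup Z_3\cup Z_4$. Let $A$ consist of the selected arguments of level at most $j^*$ that lie outside $X$. The two bounds in (a) hold. Members of $X$ have level greater than $1$, so $A$ contains every selected argument of level $0$.

\emph{First claim: every $s\in D_{j^*}\setminus Z_3$ is trumped by a member of $A$ earlier than $s$.} Let $a$ be the first selected argument with $\ell(a)\le j^*$, $a<s$ and $a\tr s$. Then $s\notin D_{j^*}(a)$, so $s\in\Delta_{\ell(a)}(a)$. As $s\notin Z_3$, we have $a\notin X$, that is, $a\in A$.

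\emph{Second claim: if $a\in A$, $s<a$, $s\tr a$ and $s\notin X$, then $s$ is not selected, and $s$ is barred or lies in $D_{j^*+2}$.} Since $s\notin\Lambda_{\ell(a)+1}(a)$, we have $\ell(s)\le\ell(a)+1$. If $s$ were selected, then $a\in D_{\ell(a)+1}$, and $a$ would not have been selected. So $s$ is not selected although its level is finite. Hence it is barred or lies in $D_{\ell(s)+1}\subseteq D_{j^*+2}$.

\emph{Conclusion.} A member of $A$ does not trump an earlier one, as it is not barred. It does not trump a later one, by the second claim. This completes (a).

Let $s\notin Z$ trump $a\in A$. As $s\notin Z_1$, we have $s<a$, and so $s\in P$. As $s\notin Z_1\cup Z_2$, it is not barred. The second claim gives $s\in D_{j^*+2}$, hence $s\in D_{j^*}$ because $s\notin Z_4$. The first claim now gives (b).

Let $s\in P\setminus(Z\cup{\tr}(A))$. By the first claim $s\notin D_{j^*}$, so $s\notin D_{j^*+2}$, and in particular $s\notin D_1$. If $\ell(s)=0$, then $s$ is selected, so $s\in A$ and (c) is immediate. If $\ell(s)>0$, then ${\su}(s)\subseteq{\su}(A)$ and $\mu(\Delta_0(s))<\beta$. This gives (c), because $D_0\subseteq{\tr}(A)$ and every member of $V\setminus P$ comes after $s$.
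\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:exist}]
Put $L=\lceil8/\eps\rceil$ and choose a finite body $V$ of weight at least $1-1/L$. It suffices to find a case that leaves weight at most $7/L$ unsettled in $V$.

If $\tr$ is acyclic, order $V$ so that every argument precedes those it trumps. Apply Lemma~\ref{lem:select} with $P=V$, $\beta=1/|T|$ and $C=216L^7$. The pair $(A,A)$ settles the members of $A$ by (a), and those of $V\setminus Z$ by (b) and (c). Its size is at most $|T|C^{2L}$, as required.

In general we proceed in rounds. Each round treats the part of the remaining arguments that is nearly acyclic. When this part becomes light, nearly all remaining arguments are heavily trumped by one another, and a small sample of them settles almost all of them.

\emph{The rounds.} Put $C=216L^7|T|^{1/L^2}$ and, for $1\le q\le L$,
\[
\beta_q=C^{-(2L+1)(L-q)}/|T|,\qquad\gamma_q=\beta_qC^{-2L}.
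\]
Thus $\beta_{q-1}=\gamma_q/C$. As $|T|\le C^{L^2}$, we also have $1/\gamma_q\le C^{4L^2}$.

Let $V_1=V$. In round $q$, repeatedly remove from $V_q$ an argument whose trumpers among the members of $V_q$ not yet removed have weight at most $\gamma_q$. Let $P_q$ consist of the removed arguments, in order of removal, and let $Q_q=V_q\setminus P_q$. If $\mu(P_q)\le1/L$, stop.

Otherwise apply Lemma~\ref{lem:select} to $V_q$, with $P_q$ placed first and $\beta=\beta_q$. This gives $A_q$ and $Z_q$. Put $F_q=P_q\setminus(Z_q\cup{\tr}(A_q))$. Let $Y_q$ consist of the members of $Q_q\setminus{\tr}(A_q)$ whose trumpers in $F_q$ have weight more than $L\beta_q$. By (c) and Markov's inequality, $\mu(Y_q)\le\mu(P_q)/L$. Continue with
\[
V_{q+1}=Q_q\setminus({\tr}(A_q)\cup Z_q\cup Y_q).
\]
The sets $P_q$ are disjoint, so we stop in some round $p\le L$. The construction has two properties.
\begin{itemize}
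\item[(P1)] No member of $V_{q+1}$ trumps or is trumped by a member of $A_q$. This follows from (b) and the definition of $V_{q+1}$.
\item[(P2)] The trumpers in $F_1\cup\dots\cup F_{q-1}$ of any member of $V_q$ have weight at most $L(\beta_1+\dots+\beta_{q-1})\le2L\gamma_q/C$.
\end{itemize}

\emph{The last round.} Write $Q=Q_p$ and $\gamma=\gamma_p$. If $Q$ is empty, let $U=\emptyset$. Otherwise make $n=1+\lceil(3/\gamma)\ln(1/\gamma)\rceil$ independent draws from $\mu$ conditioned on $Q$. The trumpers in $Q$ of any member of $Q$ have weight more than $\gamma$, so $n-1$ draws all miss them with probability at most $\gamma^3$. Consider the number of draws trumped by no draw, plus $L$ times the weight of the members of $Q$ trumped by no draw. Its expectation is at most $(n+L)\gamma^3<1$. Hence there is $U\subseteq Q$ with
\[
U\subseteq{\tr}(U),\qquad \mu(Q\setminus{\tr}(U))\le1/L,\qquad |U|\le(4/\gamma)\ln(1/\gamma).
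\]

\emph{The case.} Let $A$ list $A_1,\dots,A_{p-1}$ in turn, each in its own order, and let $W=A\cup U$. Then
\[
|W|\le C^{4L^2}(L+16L^2\ln C)\le C^{5L^2}=|T|^5(216L^7)^{5L^2}.
\]
Let $F$ consist of the arguments that, for some $q<p$, lie in $F_q$ and trump a member of $W\cap V_{q+1}$. By (P2), the bound $|A_q|\le 1/\gamma_q$ and the bound on $|U|$,
\[
\mu(F)\le\frac{2L^2}{C}+\frac{32L^3\ln C}{C}\le\frac2L .
\]
Put
\[
E=F\cup P_p\cup(Q\setminus{\tr}(U))\cup\bigcup_{q<p}Z_q\cup\bigcup_{q<p}Y_q .
\]
These five terms have weights at most $2/L$, $1/L$, $1/L$, $2/L$ and $1/L$, so $\mu(E)\le7/L$.

It remains to show that $(A,W)$ settles all of $W$ and of $V\setminus E$. A member of $A$ trumps no member of $W$, by (a) and (P1), so it is settled. A member of $Q\cap{\tr}(U)$ trumps no member of $A$, by (P1), and is trumped by $W$, so it is settled. This covers $W$ and $V_p\setminus E$.

Now let $s\in V_q\setminus(V_{q+1}\cup E)$ with $q<p$. By (P1), $s$ trumps no member of $A_1,\dots,A_{q-1}$. If $s\in{\tr}(A_q)$, then (S2) holds, and so does (S1) for the members of later rounds. For the members of $A_q$, (S1) is given by (b). If $s\notin{\tr}(A_q)$, then $s\in F_q$. It trumps no member of $A_q$, by (b), and no member of $W\cap V_{q+1}$, because $s\notin F$. By (c) it supports nothing outside ${\su}(A)$. So $s$ is settled.
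\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:find}]
Let $r$ be the relevant size bound of Theorem~\ref{thm:exist} for $\eps/2$. Apply that theorem to the recorded relation and the empirical distribution of the $N$ draws. It gives a case of size at most $r$ that leaves at most $\eps N/2$ draws unsettled. This case satisfies \eqref{eq:stop} once $N$ exceeds a constant times $(r\ln(2r/\eps)+\ln(1/\delta))/\eps$. This proves i).

The difficulty in ii) is that the record may depend on the draws in an arbitrary way. We therefore use a notion that does not involve it. For a pair $(A,W)$, let $O(A,W)$ consist of the arguments $s\notin W$ that are unsettled when, for $w\in W$, ``$w$ trumps $s$'' means $w\tre s$ and ``$s$ trumps $w$'' means $s\tra w$. The recorded relation lies between $\tra$ and $\tre$. Hence every draw in $O(A,W)$ is unsettled for the record, whatever $i$ has answered.

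Fix $N$, and let $r_N$ be the largest size allowed by \eqref{eq:stop}, if there is one. Then $r_N\le N/4$. A pair of size at most $r_N$ is described by a list of positions among the draws, with those of $A$ first, together with $|A|$. There are at most $(N+1)^{r_N+1}$ descriptions. Fix one, and condition on the draws it lists. This determines $O(A,W)$ and leaves at least $3N/4$ independent draws. If $\mu(O(A,W))>\eps$, the number of them in $O(A,W)$ is binomial with mean at least $3\eps N/4$. By Chernoff's bound it is at most $\eps N/2$ with probability at most $e^{-\eps N/24}$. Summing over descriptions and using \eqref{eq:stop}, the probability of stopping at $N$ with $\mu(O(A,W))>\eps$ is at most $\delta/(N+1)^2$. The sum over $N\ge1$ is less than $\delta$.

Suppose then that $\mu(O(A,W))\le\eps$ for the pair returned, and put $B=S_\mu\setminus O(A,W)$. Let $\tr$ agree with the record inside $W$, with $\tre$ from $W$ to its complement, and with $\tra$ elsewhere. It is a reading for which $(A,W)$ is a case settling all of $B$. Lemma~\ref{lem:case} gives $J(B,\tr)={\su}(A)=T_\eta$. If $s\in B$ satisfies $s\tra a$ for some $a\in A$, or supports a proposition outside $T_\eta$, then (S2) gives $w\in W$ with $w\tre s$. So $\eta$ is $B$-operationally valid. This proves ii), and iii) follows from the definition of the margin.
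\end{proof}

\subsection{Layered situations and the lower bounds}

The next lemma allows us to describe our examples on $S_\mu$ alone.

\begin{lemma}[Closure]
\label{lem:closure}
Let $V$ be a finite set of arguments with a support relation and an acyclic relation $\tr$. These extend to a standard situation in which $T_i=J(V,\tr)$.
\end{lemma}
\begin{proof}
Let $G$ be the set of arguments standing in $V$. Add a copy $v^\circ$ of each $v\in V$, supporting the same propositions as $v$. When $u\tr v$, let both $u$ and $u^\circ$ trump $v$; if moreover $u\in G$, let both also trump $v^\circ$. Use this acyclic relation as $\tre$ and as $\tra$. The copy $v^\circ$ is decisive exactly when $v\in G$, and decisive members of $V$ lie in $G$. So $T_i={\su}(G)$.

Suppose that a decisive $s_3$ trumps $s_2$, which trumps $s_1$. Then $s_2$ is a member of $V\setminus G$ or the copy of one, so it trumps no copy. Hence $s_1\in V$, and $s_1^\circ$ is the argument required for closure under reinstatement.
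\end{proof}

We give the copies weight zero, so they do not affect the margin.

Write $[n]=\{1,\dots,n\}$. Fix positive integers $k,M,n_1,\dots,n_k$ with $n_1=1$, and positive weights $\alpha_1,\dots,\alpha_k$. Define sets of labels by $R_0=[M]$ and $R_j=[n_j]^{R_{j-1}}\times[M]$. A label $f\in R_j$ thus consists of a function, whose values we write $f(r)$, and a \emph{tag} in $[M]$; a label in $R_0$ is its own tag. The $j$-th \emph{layer} is $S_j=R_{j-1}\times[n_j]$. The source spreads weight $\alpha_j$ uniformly over it. The members of $S_1$ support the only proposition $t$. Arguments trump only in the layer just below their own, and
\[
(f,c')\in S_{j+1}\text{ trumps }(r,c)\in S_j\iff f(r)=c .
\]
In the full body, $S_k,S_{k-2},\dots$ stand and the other layers do not. So $t\in T_i$ if and only if $k$ is odd.

\begin{lemma}[Cost of disturbing a layer]
\label{lem:layer}
Let $B$ be a body. Let $y_j$ be the number of distinct labels among the members of $S_j$ that stand in $B$, with $y_{k+1}=0$. For $1\le j<k$,
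\[
\mu(S_{j+1}\setminus B)\ge\alpha_{j+1}\bigl(1-(1-1/n_j)^{y_j}\bigr)\bigl(1-y_{j+2}/n_{j+1}\bigr).
\]
\end{lemma}
\begin{proof}
Choose $y_j$ standing arguments $(r,c_r)\in S_j$ with distinct labels. A fraction $1-(1-1/n_j)^{y_j}$ of the labels $f\in R_j$ satisfy $f(r)=c_r$ for one of them. For such an $f$, none of the $n_{j+1}$ arguments $(f,c')$ stands. At most $y_{j+2}$ of them are trumped by a standing argument, so the others are absent from $B$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
Take $k=\lfloor1/(10\eps)\rfloor\ge3$, $M=1$, $n_j=2^{j-1}$ and $\alpha_j=1/k$.

We first show that the margin exceeds $1/(10k)$. Let $B$ have the wrong verdict, and call $j\le k$ \emph{active} if $y_j\ge n_j/4$. If $k$ is even, then $y_1\ge1$, so $1$ is active. If $k$ is odd, then $y_1=0$. In that case either $B$ misses all of $S_1$, of weight $1/k$, or $y_2\ge 1$ and $2$ is active. We may therefore take the largest active $j$ whose parity differs from that of $k$. Then $j<k$ and $y_{j+2}<n_{j+1}/2$. By Lemma~\ref{lem:layer}, $B$ misses weight at least $(1-e^{-1/4})/(2k)>1/(10k)$.

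The family consists of the following variants, extended by Lemma~\ref{lem:closure}. For $\sigma\in[n_{k-1}]$, the \emph{shifted} variant replaces the condition $f(r)=c$ between $S_k$ and $S_{k-1}$ by $f(r)\equiv c+\sigma\pmod{n_{k-1}}$. It is isomorphic to the original. In the \emph{inert} variant, $S_k$ trumps nothing. Its judgment is the opposite one, and the argument above, applied to its first $k-1$ layers, gives the same bound on its margin.

For i), suppose that a procedure always asks at most $x$ questions. Run it, with the same random choices, on the inert variant and on a shifted variant with $\sigma$ uniform. The inert run does not depend on $\sigma$, and each of its questions has a different answer for at most one value of $\sigma$. So the runs differ with probability at most $x/n_{k-1}$. They must differ with probability at least $1/3$. Hence $x\ge2^{k-2}/3\ge2^{1/(10\eps)}/24$.

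For ii), let $(A,W)$ be a case of the original situation with gap at most $\eps/2\le1/(20k)$. The set $W$ is conflict-free, since otherwise (S2) would produce a cycle within it. Each member of $S_k$ trumps weight $1/(kn_{k-1})$. So $(A,W)$ is also a case of the inert variant, with gap at most $1/(20k)+|W|/(kn_{k-1})$. By Lemma~\ref{lem:case}, its conclusion is the judgment of the original situation, which is wrong for the inert one. Its gap there must therefore exceed $1/(10k)$. Thus $|W|\ge n_{k-1}/20\ge2^{1/(10\eps)}/160$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:neutral}, part ii)]
We choose the densities so that the top layer has little effect in the sample, and so that the resulting error is amplified on the way down. All inequalities below are for $m$ large.

Put $L=\log^*m$, $h=\lfloor L^{1/8}\rfloor$, $k=2L$ and $M=\lceil m^3\rceil$. Then $T_i=\emptyset$. Give each even layer weight $(1-2/h)/L$, the layer $S_{2L-1}$ weight $1/h$, and each other odd layer weight $1/(h(L-1))$. Define
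\[
x_1=m,\qquad x_{j+1}=\max\{(\ln x_j)^2,L^4\}\quad(1\le j\le L-2),\qquad x_L=h^6 .
\]
We have $(\ln(16v^2))^2\le16(\ln v)^2$ for $v\ge4$. By induction, $x_j\le\max\{L^4,16(\ln^{(j-1)}m)^2\}$ for $j<L$, where $\ln^{(j)}$ is the $j$-th iterate of $\ln$. As $\ln^{(L-2)}m\le e^e$, it follows that $x_{L-1}=L^4$. Set
\[
n_{2j-1}=\lceil m/x_j\rceil\quad(1\le j\le L),\qquad n_{2j-2}=h^2n_{2j-1}\quad(2\le j\le L),\qquad n_{2L}=1 .
\]

\emph{The margin.} Suppose that $y_1\ge1$ in a body $B$. Let $j$ be the largest odd index such that $j=1$ or $y_j\ge hn_j$. Then $y_{j+2}\le n_{j+1}/h$. By Lemma~\ref{lem:layer}, and since $n_1=1$, the body $B$ misses weight at least $(1-2/h)(1-e^{-h})(1-1/h)/L=(1-o(1))/L$.

\emph{The sample.} With probability $1-o(1)$, all draws have distinct tags and each layer $S_j$ receives between $m\alpha_j/2$ and $2m\alpha_j$ draws. Condition on such layers and tags. The functions in the labels are still independent and uniform, and they are evaluated at distinct points. So each draw in $S_{j+1}$ trumps each draw in $S_j$ with probability $1/n_j$, independently over all pairs.

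Let $z_j$ be the number of standing draws in $S_{2j}$. We show that, with probability $1-o(1)$, we have $z_j\le m/(2x_j)$ for $j=L,\dots,1$. For $j=L$ this holds because $2m/L\le m/(2h^6)$.

Assume it for some $j\ge2$. Then $z_j\le n_{2j-1}/2$, so each draw in $S_{2j-1}$ stands with probability at least $1/2$, independently. By Chernoff's bound, at least $m\alpha_{2j-1}/8$ of them stand, except with probability $e^{-\Omega(m/L^2)}$. As $n_{2j-2}\le2h^2m/x_j$, each draw in $S_{2j-2}$ then stands with probability at most
\[
\exp\bigl(-\alpha_{2j-1}x_j/(16h^2)\bigr)\le x_{j-1}^{-2}.
\]
For $j=L$, this inequality reads $h^3/16\ge8\ln L$. For $j<L$, it follows from $x_j/(16h^3L)\ge2\sqrt{x_j}\ge2\ln x_{j-1}$. By Markov's inequality, $z_{j-1}>m/(2x_{j-1})$ has probability at most $4/x_{j-1}\le4/L^4$. The failure probabilities sum to $o(1)$.

Thus $z_1\le1/2$ with probability $1-o(1)$. No draw in $S_2$ then stands, so the draws in $S_1$ stand and the verdict is $\{t\}$.
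\end{proof}

\subsection{The upper bound for the neutral analyst}

Here the standing arguments are imposed on us, and we must extract a case from them. We assign them an importance, and show that an argument which trumps much importance is rarely trumped by little. The relation between ``much'' and ``little'' is exponential, which is where the tower comes from.

Let $\tr$ be acyclic. We treat propositions as additional elements. Put $\Omega=S_\mu\cup T$, and extend $\tr$ by letting $s\tr t$ when $s\su t$. Put $\pi(s)=m\mu(s)$ for arguments and $\pi(t)=m/|T|$ for propositions, so that $\pi(\Omega)=2m$. Let $R$ contain each $v\in\Omega$ independently with probability $1-e^{-\pi(v)}$, with $R\cap S_\mu=H_m$. The set $R$ is almost surely finite. Let $K$ be the set of its standing elements; then $K\cap S_\mu$ is the set of arguments standing in $H_m$.

For a finite conflict-free $\kappa\subseteq\Omega$, we have $K=\kappa$ exactly when $\kappa\subseteq R\subseteq\kappa\cup{\tr}(\kappa)$. Hence
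\begin{equation}
\label{eq:law}
\Pr(K=\kappa)=e^{-\pi(\Omega\setminus{\tr}(\kappa))}\prod_{a\in\kappa}\bigl(e^{\pi(a)}-1\bigr).
\end{equation}
Let $I(z)$ be the set of trumpers of $z$ in $\Omega$, and put $u_\kappa(z)=\pi(I(z)\setminus{\tr}(\kappa))$. Formula \eqref{eq:law} also applies to the ground set $\Omega\setminus I(z)$. The fact that those probabilities sum to $1$ can be written
\begin{equation}
\label{eq:exp}
\E\bigl[\one\{z\notin{\tr}(K)\}\,e^{u_K(z)}\bigr]=1\qquad(z\in\Omega).
\end{equation}

Define the \emph{importance} of $a\in\kappa$, and the importance on either side of $z$, by
\begin{gather*}
w_\kappa(a)=1+\pi(a)+\sum_{v\in\Omega:\ a\tr v}\frac{\pi(v)}{|\kappa\cap I(v)|},\\
\lambda_\kappa(z)=\sum_{a\in\kappa:\ a\tr z}w_\kappa(a),\qquad
\rho_\kappa(z)=\sum_{a\in\kappa:\ z\tr a}w_\kappa(a).
\end{gather*}
We omit the subscript when $\kappa=K$. The total importance of $K$ is at most $|R|+2m$, so its expectation is at most $4m$.

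\begin{lemma}[Balance]
\label{lem:balance}
For every $b\ge0$,
\[
\sum_{z\in S_\mu}\mu(z)\Pr\bigl(\lambda(z)\le b,\ \rho(z)\ge e^{8b}\bigr)\le2e^{-b}.
\]
\end{lemma}
\begin{proof}
Put $p(z)=\Pr(z\notin{\tr}(K),\ \rho(z)\ge e^{8b})$. We first bound $p(z)$ on average, and then reduce the lemma to this bound by removing the trumpers of $z$ from $K$.

By acyclicity, the event $a\notin{\tr}(K)$ and the number $u(a)$ do not depend on whether $a\in R$. Also, $a\in K$ exactly when $a\in R$ and $a\notin{\tr}(K)$. Using $u^2\le e^u$ and \eqref{eq:exp}, we get $\E\sum_{a\in K}u(a)^2\le\sum_{a\in\Omega}\pi(a)=2m$. Put $g(a)=\min\{1,e^{-8b}w(a)\}$, so that $\E\sum_{a\in K}g(a)^2\le4me^{-8b}$. If $\rho(z)\ge e^{8b}$, the values of $g$ on the members of $K$ trumped by $z$ sum to at least $1$. By the Cauchy--Schwarz inequality,
\begin{equation}
\label{eq:free}
\sum_{z\in S_\mu}\mu(z)p(z)\le\frac1m\,\E\sum_{a\in K}g(a)u(a)\le\sqrt8\,e^{-4b}.
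\end{equation}

Now fix $z$. Write any value of $K$ for which $\lambda(z)\le b$ and $\rho(z)\ge e^{8b}$ as a disjoint union $\kappa\cup F$, where $F$ consists of its members that trump $z$. Then $z\notin{\tr}(\kappa)$ and $F\subseteq I(z)\setminus{\tr}(\kappa)$. Removing $F$ can only increase the importance of the members of $\kappa$, and $z$ trumps no member of $F$. So $\rho_\kappa(z)\ge e^{8b}$. The definition of importance also gives
\[
|F|+\pi(F)+\pi\bigl({\tr}(F)\setminus{\tr}(\kappa)\bigr)\le\lambda_{\kappa\cup F}(z)\le b .
\]
By \eqref{eq:law} and the inequality $e^x-1\le xe^x$,
\[
\Pr(K=\kappa\cup F)\le e^b\,\Pr(K=\kappa)\prod_{a\in F}\frac{\pi(a)}{e}.
\]
For fixed $\kappa$, the sum of the last product over all finite $F\subseteq I(z)\setminus{\tr}(\kappa)$ is at most $e^{u_\kappa(z)/e}\le e^{u_\kappa(z)/2}$. Summing over $\kappa$, then using Cauchy--Schwarz and \eqref{eq:exp},
\[
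\Pr\bigl(\lambda(z)\le b,\ \rho(z)\ge e^{8b}\bigr)
\le e^b\,\E\bigl[\one\{z\notin{\tr}(K),\ \rho(z)\ge e^{8b}\}\,e^{u(z)/2}\bigr]
\le e^b\sqrt{p(z)} .
\]
Average over $z$, and apply Jensen's inequality and \eqref{eq:free}.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:neutral}, part i)]
For a positive integer $L$, define $k_L=L$ and $k_j=\exp(16k_{j+1}^2)$ for $j=L-1,\dots,0$. Take the largest $L$ for which $|T|^2k_0^2\le m$. Since $\ln(64k_j^2)\le64k_{j+1}^2$, we have $\ln^{(L)}(64k_0^2)\le64L^2$. The same estimate for $L+1$, together with maximality, gives $\log^*m\le L+O(\log^*L)$ for fixed $|T|$. So $L\ge(1-o(1))\log^*m$.

Give the members of $K$ independent marks $\omega_a$, uniform in $[0,1]$, and put
\[
A_j=\{a\in K:\omega_a\le w(a)/k_j\}.
\]
These sets increase with $j$. Given $K$, an element $z$ trumps a member of $A_j$ with probability at most $\rho(z)/k_j$. It lies outside ${\tr}(A_j)$ with probability at most $e^{-\lambda(z)/k_j}$.

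Consider first the propositions. If $t\in J(H_m,\tr)$, then $\lambda(t)\ge\pi(t)\ge|T|k_0^2$. If $t\notin J(H_m,\tr)$ and $t\in R$, then $t\in K$ and $w(t)\ge k_0$, so $t\in A_0$. Hence, except with probability at most $|T|e^{-|T|k_0}=o(1)$, the set $A_0$ trumps every proposition in $J(H_m,\tr)$ and contains all the others.

For $j<L$, let $E_j$ consist of the arguments that trump a member of $A_j$ and lie outside ${\tr}(A_{j+1})$. Put $b=k_{j+1}^2$, so that $k_j=e^{16b}$. Distinguish whether $\rho(z)<e^{8b}$, or $\lambda(z)>b$, or neither. Lemma~\ref{lem:balance} gives
\[
\E\,\mu(E_j)\le e^{-8b}+e^{-k_{j+1}}+2e^{-b}\le4e^{-L}.
\]
So $\sum_j\mu(E_j)\le1/L^2$, except with probability at most $4L^3e^{-L}=o(1)$.

Suppose that both good events occur. The $L$ sets $S_\mu\cap({\tr}(A_{j+1})\setminus{\tr}(A_j))$ are disjoint, so we can choose $j$ for which this set has weight at most $1/L$. Let $A=A_j\cap S_\mu$, ordered compatibly with the transitive closure of $\tr$. It is conflict-free, and ${\su}(A)=J(H_m,\tr)$. The pair $(A,A)$ settles every argument in ${\tr}(A)$, by the choice of order. It also settles every argument that trumps no member of $A_j$, since $A_j$ contains the propositions outside ${\su}(A)$. Any other argument in $S_\mu$ lies in $E_j$ or in ${\tr}(A_{j+1})\setminus{\tr}(A_j)$. So $(A,A)$ is a case with gap at most $1/L+1/L^2\le(1+o(1))/\log^*m$. The last assertion of i) follows from Lemma~\ref{lem:case}.
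\end{proof}

\end{document}
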